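# Dual Averaging with Soft Cuts: Stochastic Composite Optimization at the Rate of the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate of optimal regularized dual averaging (ORDA) has leading term $(M+\sigma)D/\sqrt N$, where $M$ measures non-smoothness, $\sigma^2$ bounds the gradient variance and $D$ bounds the distance to a solution. We show that $M$ can be removed from this term without multiplying it by the dimension $d$. Let $\rho=\sigma D/\epsilon$ and $\Lambda=\ln(e+W/\epsilon)$, where $W$ bounds the range of the objective within distance $D$ of the starting point. Given $\sigma$, $D$ and $W$, we reach expected error $\epsilon$ with $O(\rho^2+d\rho\Lambda+d\Lambda^2)$ oracle calls. We also prove a strongly convex analogue. Conversely, $\Omega(d\rho^{1/4}/\ln d)$ calls are necessary when $\ln^4d\lesssim\rho\lesssim d$, so a bound $\widetilde O(\rho^2+d)$ is impossible. Only oracle calls are counted: the method uses exact means and covariances of log-concave densities.

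## 1 Introduction

Consider the problem of minimizing $\phi=f+h$ over a closed convex set $X\subseteq\mathbb R^d$. The functions $f,h:X\to\mathbb R$ are convex and lower semicontinuous, and the regularizer $h$ is known. Each oracle call at $x$ draws a fresh $\xi$ and returns a vector $G(x,\xi)$ with
$$\mathbb E\,G(x,\xi)=f'(x)\in\partial f(x),\qquad \mathbb E\|G(x,\xi)-f'(x)\|^2\le\sigma^2. \tag{1}$$
The norm is Euclidean, except in Remark 1. Let $x_0\in X$ be within distance $D$ of a minimizer $x^*$.

Chen, Lin and Peña [1] assume in addition that
$$f(y)-f(x)-\langle f'(x),y-x\rangle\le\tfrac L2\|y-x\|^2+M\|y-x\|. \tag{2}$$
Their main theorem shows that $N$ iterations of ORDA give expected error
$$O\Big(\frac{LD^2}{N^2}+\frac{(M+\sigma)D}{\sqrt N}\Big). \tag{3}$$
For $\mu$-strongly convex problems with initial gap at most $\mathcal V_0$, their multi-stage method needs
$$O\Big(\sqrt{L/\mu}\,\ln\frac{\mathcal V_0}{\epsilon}+\frac{M^2+\sigma^2}{\mu\epsilon}\Big) \tag{4}$$
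calls; see also [2]. The terms containing $\sigma$ are necessary already in dimension one, for linear or quadratic objectives with Gaussian noise. The classical lower bounds for the terms containing $L$ and $M$ require a dimension that grows with $N$ [3].

**Earlier work in finite dimension.** Cutting-plane methods depend on $M$ only logarithmically, but each cut needs an accurate gradient. With $\rho=\sigma D/\epsilon$, the best such bound we know under (1) is $\widetilde O(d\rho^2+d)$; see [4, 5]. Here $\widetilde O$ hides logarithmic factors.

Marsden, O'Carroll, Sidford and Zhang [5] obtain $\widetilde O(\rho^2+d)$ when the noise has light tails of scale $\sigma/\sqrt d$ in every direction. They ask whether a variance bound suffices. A recent extension [6, Table 36] replaces the tail condition by second moments, but still requires covariance at most $\sigma^2I/d$.

**Results.** Put
$$Q=\{x\in X:\|x-x_0\|\le D\},\qquad W\ge\sup_Q\phi-\min_Q\phi,\qquad \Lambda(\epsilon)=\ln(e+W/\epsilon).$$
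We assume that $\sigma$, $D$ and a finite $W$ are given. We do not need (2). If (2) holds and $h$ is $M_h$-Lipschitz, one can take $W=LD^2/2+(M+2\|f'(x_0)\|+2M_h)D$. Thus $L$ and $M$ enter only through $\Lambda=\Lambda(\epsilon)$.

| | Oracle calls under (1) |
|---|---|
| ORDA [1], assuming (2) | $O(\rho^2+M^2D^2/\epsilon^2+\sqrt{LD^2/\epsilon})$ |
| Cutting planes [4, 5] | $\widetilde O(d\rho^2+d)$ |
| Theorem 2 | $O(\rho^2+d\rho\Lambda+d\Lambda^2)$ |
| Theorem 4, for $\ln^4d\lesssim\rho\lesssim d$ | $\Omega(d\rho^{1/4}/\ln d)$ |

For $\rho\ge1$, Theorem 2 improves the cutting-plane bound by a factor $\min\{d,\rho\}$, up to logarithms. It is optimal up to an absolute constant once $\rho\ge d\Lambda$. Theorem 3 likewise replaces the leading term of (4) by $\sigma^2/(\mu\epsilon)$. Theorem 4 answers the question of [5] in the negative.

The exponent of $\rho$ in the mixed term remains open between $1/4$ and $1$. In very high dimension (3) can be the better bound. We make no claim about running time and have not optimized constants.

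**Sources of the ideas.** The method combines continuous exponential weights, analyzed in the covariance norm [7, 8], with the center-of-gravity method [9]. The link between Gaussian weights and gradient methods is described in [8]. Density updates replace hard cuts in [10]. Our contribution is to combine the two kinds of step so that only the cuts need mini-batches, and these have size $O(1+\rho)$ instead of $O(1+\rho^2)$.

The lower bound uses Nemirovski's chain function [11]. We take from the memory lower bound of [12] the idea of hiding this chain behind random linear constraints and forcing robustly independent queries. Here the constraints are hard to learn because of noise.

## 2 Proof of Convergence Rate of DASC

We may assume that $Q$ has nonempty interior. Otherwise we work in its affine hull and project the gradients. An *observation* at an interior point $z$ is $G(z,\xi)+h'(z)$, where $h'(z)$ is the subgradient of least norm.

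**Algorithm 1: Dual Averaging with Soft Cuts (DASC).** Given $\sigma>0$ and an integer $m\ge1$, set
$$\theta=\frac{1000\,\sigma D}{\sqrt m},\qquad \eta=\frac1{250000\,\sigma D},\qquad H=m+\lceil d\,\Lambda(\sigma D/m)\rceil.$$
Let $p_0$ be the probability density on $Q$ proportional to $\exp(-m\|x-x_0\|^2/(2D^2))$. For $t=0,1,\dots$:

1. Compute the mean $z_t$ and covariance $P_t$ of $p_t$. Write $\|v\|_t=(v^\top P_tv)^{1/2}$ and set $\psi_t=0$.
2. Perform (a) with probability $1/(2m)$, and (b) otherwise.
   - (a) Let $\bar g_t$ be the mean of $m$ observations at $z_t$. If $\|\bar g_t\|_t\ge\theta$, make a *cut*: set $\psi_t(x)=\langle\bar g_t,x-z_t\rangle_+/\|\bar g_t\|_t$.
   - (b) Take two observations $\tilde g_t,\hat g_t$ at $z_t$. If $\|\tilde g_t\|_t\le3\theta$, make an *averaging step*: set $\psi_t(x)=\eta\langle\hat g_t,x-z_t\rangle$ and record $z_t$.
3. Let $p_{t+1}$ be proportional to $p_te^{-\psi_t}$.

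Stop when $mH$ points have been recorded, and output their average $\hat x$.

Without cuts and constraints, $z_t$ would be the Euclidean dual averaging iterate.

**Theorem 1.** *Under (1), DASC stops almost surely and makes at most $1300\,mH$ oracle calls in expectation. With $C_0=5\cdot10^5$,*
$$\mathbb E\,\phi(\hat x)-\min_Q\phi\le\frac{C_0\,\sigma D}{m}. \tag{5}$$

The theorem does not require $x^*\in Q$. Its proof rests on three estimates for the normalizing constant in Step 3.

**Proposition 1.** *Let $x$ have a density proportional to $e^{-\lambda\|x-x_0\|^2/2}$ times a log-concave function, where $\lambda>0$. Let $z$ and $P$ be its mean and covariance, and put $\|v\|_P=(v^\top Pv)^{1/2}$. Then:*

1. *$P\preceq I/\lambda$, and $\ln\mathbb E\,e^{\langle v,x-z\rangle}\le\|v\|^2/(2\lambda)$ for all $v$.*
2. *If $\|v\|_P\le1/2$, then $\ln\mathbb E\,e^{\langle v,x-z\rangle}\le6\|v\|_P^2$.*
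3. *If $v\ne0$, then $\ln\mathbb E\exp(-\langle v,x-z\rangle_+/\|v\|_P)\le-1/20$.*

*Proof of Proposition 1.* The bound $P\preceq I/\lambda$ is the Brascamp–Lieb inequality [13]. The second derivative of $s\mapsto\ln\mathbb E\,e^{s\langle v,x-z\rangle}$ is the variance of $\langle v,x\rangle$ under a tilted density of the same form. It is therefore at most $\|v\|^2/\lambda$. Integrating twice gives the first claim.

For $v\neq0$, the variable $Y=\langle v,x-z\rangle/\|v\|_P$ is log-concave with mean zero and variance one. By [14, Section 5], its density is at most $1$, and
$$\Pr(Y\ge0)\ge1/e,\qquad \Pr(|Y|>s)\le e^{1-s}\quad(s\ge0).$$
The tail bound gives $\mathbb E|Y|^k\le e\,k!$. Hence, for $|a|\le1/2$,
$$\mathbb E\,e^{aY}\le1+e\sum_{k\ge2}|a|^k\le1+6a^2,$$
which proves the second claim. For the third,
$$1-\mathbb E\,e^{-Y_+}=\int_0^\infty e^{-s}\Pr(Y>s)\,ds\ge\int_0^{1/e}e^{-s}(1/e-s)\,ds=\tfrac1e-1+e^{-1/e}>\tfrac1{20}.\qquad\square$$

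Rescale the variable and the objective so that $D=1$ and $\sigma=m$. Then
$$\theta=1000\sqrt m,\qquad \eta=\frac1{250000\,m},\qquad \eta\theta=\frac1{250\sqrt m}.$$
Let $\mathbb E_t$ denote expectation given the history before iteration $t$, and let $g_t=f'(z_t)+h'(z_t)$. Every $\psi_t$ is convex, so Proposition 1 applies to every $p_t$ with $\lambda=m$. For the analysis, regard $\bar g_t,\tilde g_t,\hat g_t$ as all drawn, independently of the choice in Step 2. By (1) and $P_t\preceq I/m$,
$$\mathbb E_t\|\bar g_t-g_t\|^2\le m,\qquad \mathbb E_t\|\hat g_t-\tilde g_t\|^2\le2m^2, \tag{6}$$
$$\mathbb E_t\|\bar g_t-g_t\|_t^2\le1,\qquad \mathbb E_t\|\tilde g_t-g_t\|_t^2\le m. \tag{7}$$

*Proof of Theorem 1.* Let $u^*$ minimize $\phi$ on $Q$, and put $e_t=\phi(z_t)-\phi(u^*)\ge0$. Let $\alpha=1/(e+W)$ and $Q_\alpha=u^*+\alpha(Q-u^*)$. By convexity, $\phi\le\phi(u^*)+1$ on $Q_\alpha$. Therefore
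$$\langle g_t,u-z_t\rangle\le1-e_t\qquad(u\in Q_\alpha). \tag{8}$$

Let $\pi$ be the uniform density on $Q_\alpha$. We follow the relative entropy $\Psi_t=\int\pi\ln(\pi/p_t)\ge0$. Since $p_0\ge e^{-m/2}/\operatorname{vol}Q$,
$$\Psi_0\le d\ln(1/\alpha)+m/2\le H.$$
Step 3 gives
$$\Psi_{t+1}-\Psi_t=\int\psi_t\,\pi+\ln\int e^{-\psi_t}p_t. \tag{9}$$
Let $a_t$ and $c_t$ be the indicators of an averaging step and of a cut. We bound their contributions to (9) separately.

*Averaging steps.* The indicator $a_t$ is conditionally independent of $\hat g_t$. By (8),
$$\mathbb E_t\Big[a_t\int\psi_t\,\pi\Big]\le\eta(1-e_t)\,\mathbb E_ta_t.$$
When $a_t=1$, we have $\|2\eta\tilde g_t\|_t\le6\eta\theta\le1/2$. Write $\hat g_t=\tilde g_t+(\hat g_t-\tilde g_t)$ and apply the Cauchy–Schwarz inequality. Part 2 of Proposition 1 bounds the first factor and part 1 bounds the second, so
$$\ln\int e^{-\psi_t}p_t\le108\,\eta^2\theta^2+\frac{\eta^2}{m}\|\hat g_t-\tilde g_t\|^2.$$
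The right side is nonnegative, and by (6) its conditional mean is at most $109\,\eta^2\theta^2\le1/(480m)$. Thus
$$\mathbb E_t[a_t(\Psi_{t+1}-\Psi_t)]\le\eta(1-e_t)\,\mathbb E_ta_t+\frac1{480m}. \tag{10}$$

*Cuts.* If $c_t=1$ and $u\in Q_\alpha$, then (8) and $\|u-z_t\|\le2$ give
$$\psi_t(u)\le\frac{1+2\|\bar g_t-g_t\|}{\theta}.$$
By (6), this bound has conditional mean at most $3/1000$. Branch (a) has probability $1/(2m)$. Using part 3 of Proposition 1,
$$\mathbb E_t[c_t(\Psi_{t+1}-\Psi_t)]\le-\frac1{20}\mathbb E_tc_t+\frac1{480m}. \tag{11}$$

*Frequency of the two steps.* Suppose that $\|g_t\|_t\le2\theta$. By (7) and Markov's inequality, branch (b) makes an averaging step with probability at least $1-10^{-6}$. If instead $\|g_t\|_t>2\theta$, branch (a) makes a cut with at least this probability. In both cases,
$$1\le3\,\mathbb E_t(a_t+2mc_t). \tag{12}$$

Add (10) and (11), and use (12) to bound the constant $1/(240m)$. Since $\eta+1/(80m)\le1/m$, we obtain
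$$\mathbb E_t\Big[\Psi_{t+1}-\Psi_t+\eta a_te_t+\frac{c_t}{40}\Big]\le\frac{\mathbb E_ta_t}{m}. \tag{13}$$

Let $T\le\infty$ be the number of iterations. The event $\{t<T\}$ is determined before iteration $t$, and $\sum_{t<T}a_t\le mH$. Sum (13) over $t<\min\{T,t_0\}$ and take expectations. Using $\Psi_t\ge0$ and letting $t_0\to\infty$ gives
$$\eta\,\mathbb E\sum_{t<T}a_te_t+\frac1{40}\,\mathbb E\sum_{t<T}c_t\le2H. \tag{14}$$

By (12) and (14), $\mathbb ET\le3(mH+160mH)=483\,mH$. Each iteration makes at most $5/2$ calls in conditional expectation, which proves the bound on the number of calls. In particular $T<\infty$ almost surely. Finally, convexity and (14) give
$$\mathbb E\,\phi(\hat x)-\phi(u^*)\le\frac{2H}{\eta\,mH}=C_0.$$
Undoing the scaling gives (5). $\square$

**Corollary 1.** *Under (1), for any $\sigma\ge0$ and $\epsilon>0$, DASC attains $\mathbb E\,\phi(\hat x)-\min_Q\phi\le\epsilon$ with an expected number of calls at most*
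$$N(\epsilon)=C\Big[\frac{\sigma^2D^2}{\epsilon^2}+d\Big(1+\frac{\sigma D}{\epsilon}\Big)\Lambda(\epsilon)\Big], \tag{15}$$
*where $C$ is an absolute constant.*

*Proof.* Take $m=\max\{1,\lceil C_0\sigma D/\epsilon\rceil\}$. Run DASC with the noise bound $m\epsilon/(C_0D)\ge\sigma$, and note that $\Lambda(\epsilon/C_0)=O(\Lambda(\epsilon))$. $\square$

At $\sigma=0$, this is the $O(d\Lambda)$ bound of the center-of-gravity method.

## 3 Fixed-Budget Bounds for DASC

The number of calls in (3) is deterministic. We can obtain a guarantee of the same kind.

**Theorem 2.** *Assume (1). Let $\epsilon>0$, $\rho=\sigma D/\epsilon$ and $\Lambda=\Lambda(\epsilon)$. There is an algorithm whose output $\hat x\in Q$ satisfies $\mathbb E\,\phi(\hat x)-\min_Q\phi\le\epsilon$, and whose number of oracle calls is, on every run,*
$$O\big(\rho^2+d\rho\Lambda+d\Lambda^2\big). \tag{16}$$

*Proof.* Put $\epsilon_j=2^{j-1}\epsilon$, and let $J=O(\Lambda)$ be the least nonnegative integer with $\epsilon_J\ge W$. For $j=0,\dots,J-1$, make an independent run of Corollary 1 with accuracy $\epsilon_j$. Abandon it if it would exceed $4N(\epsilon_j)$ calls. Return the output of the first completed run, or $x_0$ if there is none.

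Each run is abandoned with probability at most $1/4$. Thus run $j$ is reached with probability at most $4^{-j}$, independently of its own outcome. Errors are nonnegative, so this run contributes at most $4^{-j}\epsilon_j$ to the expected error. The fallback contributes at most $4^{-J}\epsilon_J$. The total is at most $\sum_{j\ge0}4^{-j}\epsilon_j=\epsilon$. Summing $4N(\epsilon_j)$ over $j<J$ gives (16). $\square$

**Corollary 2.** *Assume (1), $\sigma>0$ and $x^*\in Q$. Put $\Lambda_N=\ln(e+W\sqrt N/(\sigma D))$. There is an absolute constant $C$ such that, if $N\ge Cd\Lambda_N^2$, then $N$ calls suffice for*
$$\mathbb E\,\phi(\hat x)-\phi(x^*)\le C\sigma D\Big(\frac1{\sqrt N}+\frac{d\Lambda_N}{N}\Big). \tag{17}$$

*Proof.* Apply Theorem 2 with $\epsilon$ equal to the right side of (17). For $C\ge1$ we have $\Lambda(\epsilon)\le\Lambda_N$, and (16) is $O(N/C)$. This is at most $N$ for large enough $C$. $\square$

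For $N\ge d^2\Lambda_N^2$, the bound (17) is $O(\sigma D/\sqrt N)$. Its constant does not depend on $L$, $M$ or $d$.

## 4 Proof of Convergence Rate for Multi-stage DASC

Let $\phi$ be $\mu$-strongly convex, with $\mu>0$ and $\mathcal V_0\ge\phi(x_0)-\phi(x^*)$ given. In this section, $W\ge\mathcal V_0$ is a given bound on the range of $\phi$ over the points of $X$ within distance $\sqrt{8\mathcal V_0/\mu}$ of $x_0$.

**Theorem 3.** *Under these assumptions and (1), let $0<\epsilon\le\mathcal V_0$ and $\Lambda=\ln(e+W/\epsilon)$. The multi-stage method below returns $x_K$ with $\mathbb E\,\phi(x_K)-\phi(x^*)\le\epsilon$. On every run, its number of oracle calls is*
$$O\Big(\frac{\sigma^2}{\mu\epsilon}+d\Lambda\frac{\sigma}{\sqrt{\mu\epsilon}}+d\Lambda^4\Big). \tag{18}$$

We use shrinking balls, as in [2], and the majority rule of Nemirovski and Yudin [3]. Set
$$D_k=2^{1-k}\sqrt{2\mathcal V_0/\mu},\qquad \epsilon_k=\mu D_k^2/2304.$$
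Let $K$ be the least positive integer with $7\epsilon_K\le\epsilon$, and put $j_k=K-k$.

Stage $k=1,\dots,K$ makes $2j_k+1$ independent runs of Theorem 2, with accuracy $\epsilon_k$, on
$$Q_k=\{x\in X:\|x-x_{k-1}\|\le D_k\}.$$
As $x_k$, it selects an output that has at least $j_k+1$ outputs, itself included, within distance $D_k/3$. If there is none, it selects the first output.

*Proof.* Since $\sum_kD_k\le2D_1$, the bound $W$ is valid on every $Q_k$. Let $u_k$ minimize $\phi$ on $Q_k$. Call an output of stage $k$ *bad* if it is farther than $D_k/6$ from $u_k$. By strong convexity, its error on $Q_k$ then exceeds $\mu D_k^2/72$. Given the earlier stages, each output is therefore bad with probability at most $1/32$.

For $k<K$, let $F_k$ be the event that at least $j_k+1$ outputs are bad. Let $F_K$ be the sure event. Outside $F_k$, the selection rule has a candidate, and every candidate is within $D_k/3$ of an output that is not bad. Hence $\|x_k-u_k\|\le D_k/2=D_{k+1}$.

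Let $E_k$ be the sum of the errors on $Q_k$ of all outputs of stage $k$. Then
$$\phi(x_k)\le\phi(u_k)+E_k\le\phi(x_{k-1})+E_k.$$
We have $x^*\in Q_1$. By induction, $u_k=x^*$ up to and including the first index at which $F_k$ occurs. Consequently,
$$\phi(x_K)-\phi(x^*)\le\sum_{k=1}^K\mathbf 1_{F_k}\sum_{i=k}^KE_i. \tag{19}$$

Fix one run of stage $k$. The event $F_k$ requires at least $j_k$ of the other $2j_k$ outputs to be bad. Given the earlier stages, this requirement is independent of the fixed run and has probability at most $\binom{2j_k}{j_k}32^{-j_k}\le8^{-j_k}$. For a later stage we condition on its starting point. In both cases,
$$\mathbb E[\mathbf 1_{F_k}E_i]\le8^{-j_k}(2j_i+1)\epsilon_i\qquad(i\ge k).$$
Since $\epsilon_i=4^{j_i}\epsilon_K$, taking expectations in (19) yields
$$\mathbb E\,\phi(x_K)-\phi(x^*)\le\frac87\,\epsilon_K\sum_{j\ge0}(2j+1)2^{-j}\le7\epsilon_K\le\epsilon.$$

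Finally, $\epsilon_K=\Theta(\epsilon)$, $K=O(\Lambda)$, and $\sigma D_k/\epsilon_k=O(2^{-j_k}\sigma/\sqrt{\mu\epsilon})$. Multiplying (16) by $2j_k+1$ and summing over $k$ gives (18). $\square$

**Remark 1.** The setting of [1] allows a general norm and a Bregman distance satisfying $\frac12\|x-y\|^2\le V(x,y)\le\frac\tau2\|x-y\|^2$. By Alexandrov's theorem, the function generating $V$ has a second-order expansion at some relative interior point of $X$. Its Hessian defines a Euclidean norm with $\|v\|^2\le|v|^2\le\tau\|v\|^2$ on the directions of $X$.

Passing to this norm preserves the variance bound and replaces $D$ by $\sqrt\tau D$ and $\mu$ by $\mu/\tau$. Hence (16) and (18) hold in that setting with $\sqrt\tau\sigma$ in place of $\sigma$, where $W$ is measured on the corresponding Euclidean balls.

## 5 Proof of the Lower Bound

We now show that some term depending on both $d$ and $\rho$ is necessary. Here $X$ is the unit ball and $h=0$. An algorithm may be randomized. It queries points of $X$ and receives stochastic subgradients only.

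**Theorem 4.** *Let $d,r$ be positive integers with $r\ge\ln d$ and $d\ge2^{20}r^4$. Consider any algorithm making at most $N=\lfloor dr/(16\ln d)\rfloor$ calls. There are a convex $15\sqrt d$-Lipschitz function $f$ and an oracle satisfying (1) with $\sigma=1$ for which*
$$\Pr\Big(f(\hat x)-\min_Xf\ge2^{-18}r^{-4}\Big)\ge0.9.$$
*The noise is additive and Gaussian, with a known covariance that does not depend on the query.*

Set
$$k=2^{19}r^4,\quad n=d-k,\quad \kappa=10\sqrt d,\quad \gamma=\frac1{16r^{3/2}},\quad w=\frac{\gamma}{2e\sqrt{kr}},\quad a=\frac{w}{2r\gamma}.$$
Write $x=(s,y)\in\mathbb R^k\times\mathbb R^n$. Independently draw uniform unit vectors $v_1,\dots,v_r\in\mathbb R^k$ and vectors $b_1,\dots,b_n\sim\mathcal N(0,I_k/k)$. Define
$$f(s,y)=\max\Big\{\max_{i\le r}a(\langle v_i,s\rangle-i\gamma),\ \ \max_{j\le n}|\kappa y_j-\langle b_j,s\rangle|-w\Big\}. \tag{20}$$
This is a maximum of $r$ *chain pieces* and $2n$ other affine pieces. The oracle selects the first maximizing piece in a fixed order. It returns the gradient of that piece plus $(\zeta,0)$, with a fresh $\zeta\sim\mathcal N(0,I_k/k)$. We may assume that exactly $N$ calls are made.

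Let $F$ be the event that these calls contain a subsequence of $r-1$ queries $(s,y)$ such that:

- each $s$ is at distance at least $\gamma/2$ from the span of its predecessors in the subsequence;
- each query satisfies $|\kappa y_j-\langle b_j,s\rangle|\le w$ for all $j\le n$.

The next two lemmas show that an accurate answer essentially requires $F$, and that $F$ is unlikely.

**Lemma 1.** $\Pr\big(\{f(\hat x)<-3w/4\}\cap F^c\big)\le0.01$.

*Proof.* Treat $\hat x$ as query $N+1$. Let $\mathcal R_i$ be the run with the same seed and noises in which chain pieces $i,\dots,r$ are deleted. It is independent of $v_i$.

For each query of $\mathcal R_i$, consider the subspace $S$ spanned by its $s$-part and the $s$-parts of the queries at which $\mathcal R_i$ first selects chain pieces $1,\dots,i-1$, when these exist. Then $\dim S\le r$. The unit sphere of $S$ has a $1/2$-net of size at most $5^r$. The spherical cap bound $\Pr(\langle u,v_i\rangle>t)\le e^{-kt^2/2}$, valid for unit $u$, gives
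$$\Pr(\|\Pi_Sv_i\|>\gamma/4)\le5^re^{-k\gamma^2/128}=5^re^{-16r},$$
where $\Pi_S$ is the orthogonal projection. There are at most $r(N+1)\le r^2e^r$ pairs $(i,S)$. With probability at least $0.99$, all of them satisfy
$$\|\Pi_Sv_i\|\le\gamma/4. \tag{21}$$
Assume that this holds.

Let $t_i\le\infty$ be the first time the actual run selects a chain piece of index at least $i$. Its queries agree with those of $\mathcal R_i$ up to and including time $t_i$. By (21),
$$|\langle v_i,s_t\rangle|\le\gamma/4\qquad(t\le t_i). \tag{22}$$
If $f(\hat x)<-3w/4$, then $\langle v_r,s_{N+1}\rangle<-r\gamma/2$. So (22) forces $t_r\le N$.

At time $t_i$, the bound (22) applies to all of $v_i,\dots,v_r$. The selected piece is therefore exactly piece $i$, and its value is negative. It follows that $t_1<\dots<t_r$, and that all these queries have the second property in $F$.

At time $t_{i+1}$, piece $i+1$ is at least as large as piece $i$. Thus $\langle v_i,s_{t_{i+1}}\rangle\le-3\gamma/4$. The subspace $S=\operatorname{span}(s_{t_1},\dots,s_{t_i})$ is among those covered by (21). Since $\|s_{t_{i+1}}\|\le1$,
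$$3\gamma/4\le|\langle v_i,s_{t_{i+1}}\rangle|\le\gamma/4+\operatorname{dist}(s_{t_{i+1}},S).$$
The queries at times $t_2,\dots,t_r$ show that $F$ occurs. $\square$

**Lemma 2.** $\Pr(F)\le0.01$.

*Proof.* Condition on the seed and on $v_1,\dots,v_r$. Fix a sequence $\omega$ of $N$ labels of affine pieces. There are at most $(2d)^N$ such sequences. Simulate the algorithm by answering call $t$ with the gradient of piece $\omega_t$ plus $(\zeta_t,0)$, whatever the query is. Let $F_\omega$ be the event $F$ for this simulation. The actual run equals the simulation for its own label sequence, so $F\subseteq\bigcup_\omega F_\omega$.

Let $N_j$ be the number of labels in $\omega$ involving $b_j$. Given the simulated answers, all queries are fixed. The vectors $b_j$ are then independent Gaussians with covariances $I_k/(k(1+N_j))$.

Fix a subsequence with the first property in $F$, and expose the values $\langle b_j,s\rangle$ in its order. Each has conditional standard deviation at least $\gamma/(2\sqrt{k(1+N_j)})$. It falls in a prescribed interval of length $2w$ with probability at most
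$$\frac{2w\sqrt{k(1+N_j)}}{\gamma}=\frac1e\sqrt{\frac{1+N_j}{r}}.$$

We have $N\le dr/4\le n(r-1)$. The inequality of arithmetic and geometric means gives $\prod_j(1+N_j)\le r^n$. Hence the subsequence has the second property with probability at most $e^{-n(r-1)}$. There are at most $2^N$ subsequences, so
$$\Pr(F)\le(4d)^Ne^{-dr/4}\le e^{-dr/8}\le0.01.\qquad\square$$

*Proof of Theorem 4.* By Markov's inequality, with probability at least $0.98$,
$$\sum_j\|b_j\|^2\le\kappa^2,\qquad \sum_{i\ne i'}\langle v_i,v_{i'}\rangle^2\le100r^2/k. \tag{23}$$
On this event $f$ is $15\sqrt d$-Lipschitz. Moreover, $\sum_{i'\ne i}|\langle v_i,v_{i'}\rangle|\le1/2$ for every $i$. Put
$$s^\circ=-\frac1{4\sqrt r}\sum_iv_i,\qquad y_j^\circ=\frac{\langle b_j,s^\circ\rangle}{\kappa}.$$
Then $\|y^\circ\|^2\le\|s^\circ\|^2\le3/32$, and $\langle v_i,s^\circ\rangle\le-2r\gamma$ for all $i$. Thus $(s^\circ,y^\circ)\in X$ and $\min_Xf\le-w$.

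By Lemmas 1 and 2, with probability at least $0.96$, both (23) holds and the error is at least $w/4\ge2^{-18}r^{-4}$. Averaging over the instances gives a fixed instance satisfying (23) with the stated failure probability. $\square$

**Corollary 3.** *Let $\beta<8/7$. Under (1) alone, no algorithm attains expected error $\epsilon$ on all instances with $(\rho^2+d^\beta)\operatorname{polylog}(d,\rho,W/\epsilon)$ calls, even if calls are counted in expectation.*

*Proof.* We may assume $\beta\ge1$. For large $d$, apply Theorem 4 with $r=\lfloor d^{\beta/8}\rfloor$, and take $\epsilon=2^{-20}r^{-4}$. Then $\rho^2=O(d^\beta)$, and $W=30\sqrt d$ is valid.

Suppose an algorithm has expected error at most $\epsilon$ and makes at most $N/4$ calls in expectation. Stopped after $N$ calls, it has error below $4\epsilon$ with probability at least $1/2$. This contradicts Theorem 4. Hence $\Omega(d^{1+\beta/8}/\ln d)$ calls are needed, and $1+\beta/8>\beta$. $\square$
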